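# A Short Proof of the Convex Relaxation Barrier for Neural Network Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed verifiers bound the output of a neural network in two ways: they convexify each nonlinear layer, or they dualize the nonconvex verification problem directly. Salman et al. (2019) showed that the best bounds of the two kinds coincide. Their proof combines a layer-by-layer sensitivity analysis, a separating hyperplane, a decomposition of both dual functions, and the Fenchel–Moreau theorem. We give a proof of about one page that needs none of these. Strong duality comes from a classical quadratic penalty, whose residuals serve as multipliers. Equality of the two duals comes from replacing one neuron at a time by its envelope inside a single inequality. The barrier then holds for all bounded non-interactive activations, without a Lipschitz assumption. We also show that the dual optimum need not be attained, contrary to a claim inside the original proof, and we recover attainment for the bounds that their algorithm computes.

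## 1 Introduction

A classifier $f$ is *robust* on a set of inputs $\mathcal S$, with label $i^*$, when

$$\inf_{x\in\mathcal S}\ \big(f_{i^*}(x)-f_i(x)\big)>0\qquad\text{for every } i\ne i^*. \tag{1}$$

Salman et al. (2019) compare three lower bounds for such a margin: the value $p^*_{\mathcal C}$ of a layer-wise convex relaxation, its dual value $d^*_{\mathcal C}$, and the dual value $d^*_{\mathcal O}$ of the unrelaxed problem. Their main theoretical result (Theorems 4.1 and 4.2 and Corollary 4.3) is that $p^*_{\mathcal C}=d^*_{\mathcal C}$ and that, for the optimal layer-wise relaxation,

$$p^*_{\mathcal C_{\rm opt}}=d^*_{\mathcal C_{\rm opt}}=d^*_{\mathcal O}.$$

Our **first contribution** is an elementary proof of these three statements, whose numbering we keep. The whole proof is in Appendices A and B. For a compact input set, it uses only the fact that a lower semicontinuous function attains its minimum on a compact set, together with the extraction of a convergent subsequence. For a general convex input set, it also uses one basic fact about relative interiors.

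Our **second contribution** concerns the scope of the result. The original proof of strong duality also concludes that the dual optimum is attained. This conclusion, and the sensitivity lemma behind it, can fail even for finite valid bounds. Appendix C gives a counterexample and proves attainment under the condition that the lemma tacitly uses. The main proof does not depend on that appendix.

## 2 Preliminaries and Related Work

**Primal and dual verifiers.** Ehlers (2017) introduced the triangle relaxation of ReLU, and Wong and Kolter (2018) worked with its dual. Dvijotham et al. (2018) dualized the nonconvex problem and showed that, for ReLU, this yields the dual of Ehlers's linear program. Bunel et al. (2020a) obtain the same bound by Lagrangian decomposition. Bunel et al. (2020b) construct dual certificates by backpropagation for smooth stagewise problems. The only earlier proof we know of the general statements for networks is that of Salman et al. (2019).

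**General duality theory.** Closed convex programs with a nonempty bounded feasible set have no duality gap. This is the Clark–Duffin theorem; see Ernst and Volle (2013). After suitable reductions, strong duality for the relaxation can be deduced from results of this kind or from the minimax theorem of Sion (1958), but the essential step then sits inside the cited result. The link between Lagrangian duals and convexification goes back to Falk (1969, 1974) and Geoffrion (1974). Our substitution argument is a direct form of that principle, without conjugates or convex hulls. None of these theorems is used below.

**Penalty methods.** Reading multipliers off the residuals of a quadratic penalty is a classical idea (Fiacco and McCormick, 1968; McShane, 1973; Bertsekas and Ozdaglar, 2002), and we claim no novelty for it. It helps here because it asks very little of the network. The original proof tries to show that a nearly feasible point is within a proportional distance of the feasible set. The penalty argument needs only that such points are *bounded*.

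## 3 The Relaxation from the Primal View

**Problem setting.** Let $\mathcal S$ be a nonempty convex set and write $[L]=\{0,\dots,L-1\}$. The network computes

$$z^{(l)}=W^{(l)}x^{(l)}+b^{(l)},\qquad x^{(l+1)}=\sigma^{(l)}(z^{(l)}),\qquad l\in[L].$$

Pre-activation bounds are given as nonempty closed boxes $B_l=[\underline z^{(l)},\overline z^{(l)}]$, whose endpoints may be infinite. They are *valid* if every input in $\mathcal S$ produces $z^{(l)}\in B_l$ for all $l$.

The input enters all the problems below only through $u=W^{(0)}x^{(0)}+b^{(0)}$, which ranges over the convex set $Z=W^{(0)}\mathcal S+b^{(0)}$. We therefore use the variables and domain

$$w=(u,z^{(0)},x^{(1)},\dots,z^{(L-1)},x^{(L)}),\qquad \mathcal D=\{w:\ u\in Z,\ z^{(l)}\in B_l\text{ for }l\in[L]\}.$$

Put $F(w)=c^\top x^{(L)}+c_0$. The affine residuals are $e_0=z^{(0)}-u$ and $e_l=z^{(l)}-W^{(l)}x^{(l)}-b^{(l)}$ for $l\ge1$. With valid bounds, each margin in (1) has the form

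$$\inf_{w\in\mathcal D}F(w)\quad\text{s.t.}\quad e_l=0,\quad x^{(l+1)}=\sigma^{(l)}(z^{(l)}),\quad l\in[L]. \tag{$\mathcal O$}$$

**Layer-wise relaxations.** Choose real-valued functions $\underline\sigma^{(l)}\le\sigma^{(l)}\le\overline\sigma^{(l)}$ on $B_l$, with $\underline\sigma^{(l)}$ convex and $\overline\sigma^{(l)}$ concave in each component. The relaxed problem is

$$p^*_{\mathcal C}=\inf_{w\in\mathcal D}F(w)\quad\text{s.t.}\quad e_l=0,\quad \underline\sigma^{(l)}(z^{(l)})\le x^{(l+1)}\le\overline\sigma^{(l)}(z^{(l)}),\quad l\in[L], \tag{$\mathcal C$}$$

with value $+\infty$ if it is infeasible.

**The optimal relaxation.** A layer is *non-interactive* if its outputs $\sigma_j$ depend on pairwise disjoint groups of coordinates $z_{I_j}$. On the box in which $z_{I_j}$ ranges, define

$$\underline\sigma_{{\rm opt},j}=\sup\{a:\ a\text{ affine},\ a\le\sigma_j\},\qquad \overline\sigma_{{\rm opt},j}=\inf\{a:\ a\text{ affine},\ a\ge\sigma_j\}. \tag{2}$$

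This is the definition in Appendix B of Salman et al. (2019). We write $\mathcal C_{\rm opt}$ for the resulting relaxation whenever these envelopes are finite, as they are if the activations are bounded on their boxes.

**Regular relaxations.** Call a relaxation *regular* if, for some constant $K$, every component of $\underline\sigma^{(l)}$ and of $-\overline\sigma^{(l)}$ is lower semicontinuous and at least $-K(1+\|z\|)$ on $B_l$. Every Lipschitz relaxation is regular. So is $\mathcal C_{\rm opt}$, since a supremum of affine functions has both properties.

## 4 The Relaxation from the Dual View

**Strong duality for the relaxed problem.** The Lagrangian of $(\mathcal C)$ is

$$\mathcal L_{\mathcal C}=F+\sum_{l\in[L]}\Big[\mu^{(l)\top}e_l+\underline\lambda^{(l)\top}\big(\underline\sigma^{(l)}(z^{(l)})-x^{(l+1)}\big)+\overline\lambda^{(l)\top}\big(x^{(l+1)}-\overline\sigma^{(l)}(z^{(l)})\big)\Big].$$

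Let $g_{\mathcal C}(\mu,\underline\lambda,\overline\lambda)=\inf_{\mathcal D}\mathcal L_{\mathcal C}$, and let $d^*_{\mathcal C}$ be its supremum over all $\mu$ and all $\underline\lambda,\overline\lambda\ge0$.

**Theorem 4.1** ($p^*_{\mathcal C}=d^*_{\mathcal C}$)**.** *Let the relaxation be Lipschitz, or merely regular. If the bounds are finite and valid, then $p^*_{\mathcal C}=d^*_{\mathcal C}$. More generally, the equality holds whenever*

- *(i) $Z$ or $B_0$ is bounded, and*
- *(ii) the bounds are valid or $Z$ is closed.*

The proof is in Appendix A. The original statement names only the Lipschitz assumption and leaves the conventions on bounds to the surrounding text. Theorem 4.1 covers both settings discussed there. With finite valid bounds, $\mathcal S$ may be any convex set. With a compact $\mathcal S$, such as a closed norm ball, the bounds may be arbitrary: infinite, cut down by branch-and-bound, or even infeasible. Some convention is necessary, because the equality can fail if either (i) or (ii) is removed (Appendix C.1).

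**The dual of the original problem.** The Lagrangian of $(\mathcal O)$ is

$$\mathcal L_{\mathcal O}=F+\sum_{l\in[L]}\Big[\mu^{(l)\top}e_l+\lambda^{(l)\top}\big(x^{(l+1)}-\sigma^{(l)}(z^{(l)})\big)\Big].$$

Let $g_{\mathcal O}(\mu,\lambda)=\inf_{\mathcal D}\mathcal L_{\mathcal O}$ and $d^*_{\mathcal O}=\sup_{\mu,\lambda}g_{\mathcal O}$. We write $v_+=\max(v,0)$, taken entrywise.

**Theorem 4.2** ($d^*_{\mathcal O}=d^*_{\mathcal C_{\rm opt}}$)**.** *If every layer is non-interactive, then*

$$g_{\mathcal O}(\mu,\lambda)=g_{\mathcal C_{\rm opt}}\big(\mu,(-\lambda)_+,\lambda_+\big)\qquad\text{for all }\mu,\lambda,$$

*and $d^*_{\mathcal O}=d^*_{\mathcal C_{\rm opt}}$.*

The proof is in Appendix B and needs neither (i) nor (ii). Since $\mathcal C_{\rm opt}$ is always regular, the two theorems immediately give the barrier.

**Corollary 4.3** ($p^*_{\mathcal C_{\rm opt}}=d^*_{\mathcal O}$)**.** *Assume (i) and (ii). If the layers are non-interactive and the envelopes (2) are finite, then $p^*_{\mathcal C_{\rm opt}}=d^*_{\mathcal O}$.*

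On finite boxes this includes every activation in the original corollary (ReLU, step, ELU, sigmoid, tanh, polynomials, and max pooling over disjoint windows), because each is bounded there. No Lipschitz property of the envelopes has to be checked.

## 5 Conclusions and Discussions

The barrier rests on two observations. First, points with small residuals are bounded, so a quadratic penalty produces multipliers that close the duality gap. This replaces the sensitivity lemma, the separating hyperplane, and the exclusion of vertical hyperplanes. Second, a lower bound on the Lagrangian is, from the viewpoint of one neuron, an affine bound on its activation. This replaces the decomposition of the dual functions and the Fenchel–Moreau theorem.

The second observation is the only place where non-interactivity is used. It breaks down when the dualized constraints couple several neurons nonlinearly, and the barrier says nothing about such verifiers.

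## A Strong duality by a quadratic penalty: $p^*_{\mathcal C}=d^*_{\mathcal C}$

*Proof of Theorem 4.1.* Stack $e_l$, $-e_l$, $\underline\sigma^{(l)}(z^{(l)})-x^{(l+1)}$ and $x^{(l+1)}-\overline\sigma^{(l)}(z^{(l)})$, for all $l$, into one vector $h(w)$. Its components are convex and lower semicontinuous on the closure $\overline{\mathcal D}$. The constraints of $(\mathcal C)$ read $h\le0$, and

$$d^*_{\mathcal C}=\sup_{y\ge0}\ \inf_{w\in\mathcal D}\ \big(F(w)+y^\top h(w)\big)\le p^*_{\mathcal C}.$$

For the reverse inequality we may assume $d^*_{\mathcal C}<+\infty$. Using the Euclidean norm, define on $\overline{\mathcal D}$

$$P_k(w)=F(w)+k\|h(w)_+\|^2,\qquad k=1,2,\dots$$

**Step 1: $P_k$ has compact sublevel sets.** Put $\rho=1+\|h(w)_+\|$. Since $\|z^{(0)}-u\|\le\rho$, condition (i) shows that $u$ and $z^{(0)}$ are both $O(\rho)$, uniformly on $\overline{\mathcal D}$. If $z^{(l)}=O(\rho)$, then regularity and

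$$\underline\sigma^{(l)}(z^{(l)})-\rho\le x^{(l+1)}\le\overline\sigma^{(l)}(z^{(l)})+\rho$$

give $x^{(l+1)}=O(\rho)$. If another layer follows, $\|e_{l+1}\|\le\rho$ gives $z^{(l+1)}=O(\rho)$. Hence $w$ and $F(w)$ are $O(\rho)$, while the penalty is $k(\rho-1)^2$. An upper bound on $P_k(w)$ therefore bounds $\rho$, and so bounds $w$. Sublevel sets are closed by lower semicontinuity. In particular, $P_k$ has a minimizer $w_k$.

**Step 2: the residual gives multipliers.** Let $r=h(w_k)_+$. For $w\in\mathcal D$ and $0<t\le1$, put $w'=w_k+t(w-w_k)$. Convexity gives $h(w')\le r+t(h(w)-r)$. Since $a\le b$ implies $\|a_+\|\le\|b\|$,

$$0\le P_k(w')-P_k(w_k)\le t\Big[F(w)-F(w_k)+2k\,r^\top\big(h(w)-r\big)\Big]+kt^2\|h(w)-r\|^2.$$

Divide by $t$ and let $t\to0$ to obtain

$$F(w)+(2kr)^\top h(w)\ \ge\ F(w_k)+2k\|r\|^2\ \ge\ P_k(w_k).$$

This holds for all $w\in\mathcal D$, and $2kr\ge0$. Thus $P_k(w_k)\le d^*_{\mathcal C}$.

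**Step 3: pass to the limit.** All $w_k$ lie in the compact set $\{P_1\le d^*_{\mathcal C}\}$, so a subsequence converges to some $\bar w\in\overline{\mathcal D}$. From $F(w_k)+k\|h(w_k)_+\|^2\le d^*_{\mathcal C}$ we get $F(\bar w)\le d^*_{\mathcal C}$ and $h(w_k)_+\to0$. Lower semicontinuity then gives $h(\bar w)\le0$. If $Z$ is closed, $\bar w$ is feasible, so $p^*_{\mathcal C}\le d^*_{\mathcal C}$.

If $Z$ is not closed, the bounds are valid by (ii). Every nonempty convex set $Z\subseteq\mathbb R^n$ has a relative interior point $u^\circ$, and $(1-t)\bar u+tu^\circ\in Z$ for all $\bar u\in\overline Z$ and $0<t\le1$ (Rockafellar, 1970, Theorems 6.1 and 6.2). By validity, running the network from $u^\circ$ gives a feasible point $w^\circ$. The points $(1-t)\bar w+tw^\circ$ are then feasible, and letting $t\to0$ gives $p^*_{\mathcal C}\le F(\bar w)\le d^*_{\mathcal C}$. ∎

## B Equivalence of the duals by substitution: $d^*_{\mathcal C_{\rm opt}}=d^*_{\mathcal O}$

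*Proof of Theorem 4.2.* For $\underline\lambda,\overline\lambda\ge0$ and $\lambda=\overline\lambda-\underline\lambda$,

$$\mathcal L_{\mathcal O}-\mathcal L_{\mathcal C_{\rm opt}}=\sum_{l\in[L]}\Big[\underline\lambda^{(l)\top}\big(\sigma^{(l)}-\underline\sigma^{(l)}_{\rm opt}\big)+\overline\lambda^{(l)\top}\big(\overline\sigma^{(l)}_{\rm opt}-\sigma^{(l)}\big)\Big]\ge0.$$

Hence $g_{\mathcal C_{\rm opt}}(\mu,\underline\lambda,\overline\lambda)\le g_{\mathcal O}(\mu,\overline\lambda-\underline\lambda)$.

Conversely, fix $\mu$ and $\lambda$, and let $\tau$ be any real number with $\mathcal L_{\mathcal O}\ge\tau$ on $\mathcal D$. Pick a neuron $j$ in a layer $l$, and freeze all variables except its inputs $v=z^{(l)}_{I_j}$. Since $\mathcal D$ is a product, $v$ still ranges over its whole box. No other activation depends on $v$, so the inequality reads

$$\lambda^{(l)}_j\,\sigma^{(l)}_j(v)\le a(v)\qquad\text{for all }v\text{ in the box},$$

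with $a$ affine. If $\lambda^{(l)}_j>0$, then $a/\lambda^{(l)}_j$ is an affine majorant of $\sigma^{(l)}_j$. By (2), the inequality remains true with $\overline\sigma^{(l)}_{{\rm opt},j}$ in place of $\sigma^{(l)}_j$. If $\lambda^{(l)}_j<0$, then $a/\lambda^{(l)}_j$ is an affine minorant, and we may substitute $\underline\sigma^{(l)}_{{\rm opt},j}$. If $\lambda^{(l)}_j=0$, there is nothing to replace.

The frozen values were arbitrary, so the modified Lagrangian is at least $\tau$ on all of $\mathcal D$. The new term again depends only on $v$, so we can repeat the step for each neuron in turn. The final expression is $\mathcal L_{\mathcal C_{\rm opt}}$ with $\underline\lambda=(-\lambda)_+$ and $\overline\lambda=\lambda_+$. Therefore $g_{\mathcal C_{\rm opt}}(\mu,(-\lambda)_+,\lambda_+)\ge g_{\mathcal O}(\mu,\lambda)$.

The two inequalities give the stated identity, and taking suprema in them gives $d^*_{\mathcal O}=d^*_{\mathcal C_{\rm opt}}$. ∎

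## C The hypotheses and dual attainment

### C.1 Cases where strong duality or attainment fails

In both examples the weights are identity matrices, the biases vanish, the relaxations are Lipschitz, and $F$ is the second coordinate of $x^{(L)}$.

**Condition (ii) cannot be removed.** Take $L=1$, let $\underline\sigma^{(0)}=\sigma^{(0)}=\overline\sigma^{(0)}$ be the identity, and set

$$\mathcal S=\big((0,1]\times[-1,1]\big)\cup\{(0,0)\},\qquad B_0=[-1,0]\times[-1,1].$$

The set $\mathcal S$ is convex and meets $B_0$ only at the origin, so $p^*_{\mathcal C}=0$. At $u=(s,-1)$ and $z^{(0)}=x^{(1)}=(0,-1)$, the Lagrangian equals $-1-\mu^{(0)}_1s$. Letting $s\downarrow0$ gives $d^*_{\mathcal C}\le-1$.

**Condition (i) cannot be removed, and attainment can fail.** We use the convex Lipschitz function $q(s,t)=\sqrt{s^2+t^2}-s$ from the duality-gap example usually attributed to Duffin. For $s\ge1$ we have $0\le q\le t^2/(2s)$, and $q=0$ only when $t=0$. Let $J$ be $[1,2]$ or $[1,\infty)$, take $\mathcal S=J$, and use three layers:

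| $l$ | $B_l$ | $\underline\sigma^{(l)}$ | $\sigma^{(l)}$ | $\overline\sigma^{(l)}$ |
|---|---|---|---|---|
| 0 | $J$ | $(s,-1)$ | $(s,0)$ | $(s,1)$ |
| 1 | $J\times[-1,1]$ | $(q(s,t),t)$ | $(q(s,t),t)$ | $(1,t)$ |
| 2 | $[-1,0]\times[-1,1]$ | identity | identity | identity |

The bounds are valid. At a feasible point with $z^{(1)}=(s,t)$, we have $q(s,t)\le x^{(2)}_1\le0$. Hence $F=t=0$, and $p^*_{\mathcal C}=0$.

For $s\in J$ and $t\in[-1,0)$, consider the point of $\mathcal D$ given by

$$u=z^{(0)}=s,\qquad x^{(1)}=z^{(1)}=(s,t),\qquad x^{(2)}=z^{(2)}=x^{(3)}=(0,t).$$

It has $F=t$ and violates just one constraint, by $q(s,t)$. So for every $y\ge0$,

$$\inf_{\mathcal D}\,(F+y^\top h)\le t+\|y\|\,\frac{t^2}{2s}.$$

If $J=[1,\infty)$, taking $t=-1$ and $s\to\infty$ gives $d^*_{\mathcal C}\le-1$.

If $J=[1,2]$, Theorem 4.1 gives $d^*_{\mathcal C}=0$. The right-hand side is negative for small $|t|$, so no $y$ attains this value.

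The case $J=[1,2]$ also contradicts Lemma E.1 of Salman et al. (2019), according to which loosening the constraints by $\delta$ lowers the optimum by $O(\delta)$. Here a loosening of $t^2/2$ lowers it by at least $|t|$. The induction in that lemma assumes that $W^{(l)}x^{(l)}+b^{(l)}\in B_l$ for every $x^{(l)}$ reachable in the *relaxation*, and validity does not imply this.

### C.2 Attainment for redundant bounds

Call the bounds *redundant* if $Z\subseteq B_0$ and, for $1\le l<L$, the constraints of $(\mathcal C)$ on the input and on layers $0,\dots,l-1$ (boxes included) imply $W^{(l)}x^{(l)}+b^{(l)}\in B_l$. The bounds computed by the LP-ALL algorithm of Salman et al. are redundant by construction. Under this condition their sensitivity idea works, and clipping makes it short.

**Proposition C.1.** *If the relaxation is Lipschitz and the bounds are redundant, then $p^*_{\mathcal C}=d^*_{\mathcal C}$ and the dual optimum is attained. Condition (i) is not needed.*

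*Proof.* Use the maximum norm throughout. Given $w\in\mathcal D$, put $\delta=\|h(w)_+\|$ and build $\hat w$ in one forward pass. Keep $u$, satisfy each affine equation exactly, and obtain $\hat x^{(l+1)}$ by clipping $x^{(l+1)}$ to $[\underline\sigma^{(l)}(\hat z^{(l)}),\overline\sigma^{(l)}(\hat z^{(l)})]$. Redundancy keeps $\hat z^{(l)}$ in $B_l$, so $\hat w$ is feasible.

Let $K$ be a common Lipschitz constant. Then $\|\hat z^{(0)}-z^{(0)}\|\le\delta$, and

$$\|\hat x^{(l+1)}-x^{(l+1)}\|\le\delta+K\|\hat z^{(l)}-z^{(l)}\|\quad(l\ge0),$$

$$\|\hat z^{(l)}-z^{(l)}\|\le\delta+\|W^{(l)}\|\,\|\hat x^{(l)}-x^{(l)}\|\quad(l\ge1).$$

Hence $F(w)+M\delta\ge F(\hat w)\ge p^*_{\mathcal C}$ for some $M\ge0$ independent of $w$.

If $p^*_{\mathcal C}=-\infty$, weak duality finishes the proof. Otherwise, the function

$$\psi(v)=\inf_{w\in\mathcal D}\big(F(w)+M\|(h(w)-v)_+\|\big)$$

is convex, nonincreasing in each coordinate, and finite, with $\psi(v)\ge p^*_{\mathcal C}-M\|v\|$. A finite convex function on a Euclidean space has a subgradient at every point (Rockafellar, 1970, Theorem 23.4). Let $-y$ be a subgradient of $\psi$ at $0$. Monotonicity gives $y\ge0$, and for all $w\in\mathcal D$,

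$$F(w)\ge\psi(h(w))\ge\psi(0)-y^\top h(w)\ge p^*_{\mathcal C}-y^\top h(w).$$

Thus $y$ has dual value $p^*_{\mathcal C}$. ∎
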